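# Characterization of the Marginal Functions of Trust-Region Problems with an Arbitrary Quadratic Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the optimal value of a quadratic function under one quadratic inequality, as a function of the level or of the radius of the constraint. Neither function need be convex, and the dimension may be infinite. We consider strictly feasible levels and assume that the value is finite. Unless the value is piecewise affine in the level, it is continuously differentiable, it is analytic outside at most two points, and its second derivative with respect to the radius is unimodal. As a function of the radius it is therefore concave, then convex, then concave, with some pieces possibly absent. This extends a theorem of Andrews and Vicente for ellipsoids. We also give necessary and sufficient conditions for a function to be such a marginal function, and we find the least number of variables that produces it. Examples show that derivatives of order four or more obey no dimension-free bound on their sign changes.

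**Keywords.** Marginal function, sensitivity analysis, generalized trust-region problem, Loewner matrices

**AMS subject classifications.** 90C20, 90C26, 90C31, 47A63

## 1 Introduction

Let $q$ and $c$ be quadratic functions on a real vector space $X$, that is, sums of a constant, a linear form, and a quadratic form. We are concerned with the problem

$$\begin{array}{ll}\text{minimize} & q(s)\\ \text{subject to} & c(s)\le t .\end{array}\tag{1.1}$$

Put $t_0=\inf c\in[-\infty,+\infty)$. The marginal function can be written in terms of the level $t$ or of the radius $\Delta$:

$$V(t)=\inf\{q(s): c(s)\le t\},\quad t>t_0,\qquad\qquad v(\Delta)=V(\Delta^2/2),\quad \Delta>\sqrt{2\max\{t_0,0\}} .\tag{1.2}$$

Throughout the paper we assume that $V(t)$ is finite for at least one $t>t_0$. The *classical problem* is the case $X=\mathbb R^n$, $q(s)=g^\top s+\frac12s^\top Hs$, $c(s)=\frac12\|s\|^2$.

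For the classical problem, Andrews and Vicente [2, Theorems 3.1–3.3 and 4.1] proved that $v$ is continuously differentiable and is $C^\infty$ outside at most one point. They showed that $v''$ is nonincreasing, so that $v$ is convex, concave, or convex and then concave. In their last section they suggested, without proof, that a similar description exists for the general quadratic constraints of Moré [8].

Optimality conditions and duality for (1.1) are well understood [8], [9], [10]. Sensitivity with a ball or an ellipsoid is also studied by Flippo and Jansen [3] and by Wang and Hu [12]. For two strictly convex quadratics, Toure, Auger, Brockhoff, and Hansen [11] prove that the trade-off curve is convex and find its end tangents. We know of no earlier description of the curvature of $v$ for a general constraint, and of no converse to the theorem of [2].

This paper supplies both. We first set aside a degenerate case, in which $V$ is piecewise affine and may have a corner. In every other case $v$ has at most two exceptional points, and $v''$ first rises and then falls. Thus $v$ has at most two inflection points, and both bounds are attained. The monotonicity found in [2] persists when $c\ge0$. It fails when $c$ takes a negative value, unless $v''$ is constant. We then identify all marginal functions by a positivity condition on their tangent lines, and compute the least dimension in which each one occurs. This characterization applies in particular to the classical problem.

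Several tools are borrowed. Reading curvature from a Cauchy–Schwarz inequality is the idea of [2]. The kernels in the converse are those of Löwner [6] and Kraus [5], applied to the dual function. Building operators from such kernels goes back to Korányi [4] and is the basis of the realization method of Mayo and Antoulas [7]. For two nonnegative forms, a related connection with Pick functions is familiar in the interpolation of Hilbert spaces [1]. The only one of these results that our proofs assume is the S-lemma, stated below.

Section 2 records what duality gives. Sections 3 and 4 deal with smoothness and curvature, and Section 5 proves the converse. Section 6 applies it to the statistical problem of [2], and Section 7 contains final remarks.

## 2 Applying duality theory for one quadratic constraint

The following is the S-lemma of Yakubovich; see Pólik and Terlaky [9].

**Theorem 2.1** *Let $f$ and $h$ be quadratic functions on $\mathbb R^n$, with $h(\bar s)<0$ for some $\bar s$. If $f\ge0$ wherever $h\le0$, then $f+\lambda h\ge0$ on $\mathbb R^n$ for some $\lambda\ge0$.*

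Define
$$D(\lambda)=\inf_X\,(q+\lambda c),\qquad I=\{\lambda\ge0: D(\lambda)>-\infty\}.$$
The function $D$ is concave, so $I$ is an interval. We denote its endpoints by $\lambda_-\le\lambda_+\le+\infty$.

Suppose that $V(t)$ is finite, and choose $\bar s$ with $c(\bar s)<t$. For each finite-dimensional subspace containing $\bar s$, consider the set of $\lambda\ge0$ such that $q+\lambda(c-t)\ge V(t)$ on that subspace. This set is nonempty by Theorem 2.1. It is closed, and evaluation at $\bar s$ shows that it is bounded. These sets have the finite intersection property, so some $\lambda$ satisfies $D(\lambda)-\lambda t\ge V(t)$.

On the other hand, $V(t')\ge D(\lambda)-\lambda t'$ for all $t'>t_0$ and $\lambda\in I$. Hence $V$ is finite at every level, and the standard duality theorem holds on any $X$.

**Theorem 2.2** *The interval $I$ is nonempty, and*
$$V(t)=\max_{\lambda\in I}\,\{D(\lambda)-\lambda t\},\qquad t>t_0 .\tag{2.1}$$
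*Thus $V$ is finite, convex, and nonincreasing. If $\lambda$ attains the maximum, then $-\lambda$ is a subgradient of $V$ at $t$.*

If $c$ is bounded below, then every number larger than an element of $I$ is in $I$. Therefore
$$\lambda_+<+\infty\quad\Longrightarrow\quad t_0=-\infty .\tag{2.2}$$

## 3 Characterization of the smoothness of the marginal function

We begin by putting the problem in a normal form.

**Proposition 3.1** *Let $\lambda_-<\lambda_0<\lambda_+$, and let $B$ be the Hessian form of $q+\lambda_0c$. Without changing $t_0$, $D$, or $V$, we may assume that $X$ is a Hilbert space and that*
$$q(s)+\lambda_0c(s)=D(\lambda_0)+\tfrac12\|s\|^2,\qquad c(s)=\tau+\langle r,s\rangle+\tfrac12\langle s,Cs\rangle ,$$
*with $C$ bounded and self-adjoint. If $B$ has finite rank, this rank is the dimension of the new space.*

*Proof.* If $f_0+\ell(s)+\frac12A(s,s)$ is bounded below, then minimization along lines gives $A\succeq0$ and $\ell(s)^2\le \mathrm{const}\cdot A(s,s)$. Apply this to $q+(\lambda_0\pm\varepsilon)c$ for small $\varepsilon>0$. The two Hessian forms add up to $2B$, so each lies between $0$ and $2B$. The linear and bilinear parts of both functions are therefore bounded in the seminorm $B(s,s)^{1/2}$.

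Now $q$ and $c$ are linear combinations of these two functions. Hence they are defined on $X/\ker B$ and extend continuously to its completion. By density, $t_0$ and $D$ are unchanged, and by (2.1) so is $V$. Finally, move the origin to the minimizer of $q+\lambda_0c$. ∎

Write $\xi=\lambda-\lambda_0$ and $M=M(\lambda)=\mathrm{Id}+\xi C$. This operator is positive semi-definite for $\lambda\in I$. For $\lambda_-<\lambda<\lambda_+$ it is a convex combination of such an operator and the identity, with positive weight on the identity. It then has a bounded inverse, and $q+\lambda c$ has the unique minimizer $s(\lambda)=-\xi M^{-1}r$. Consequently
$$D(\lambda)=D(\lambda_0)+\xi\tau-\tfrac12\xi^2\langle r,M^{-1}r\rangle$$
is analytic on $(\lambda_-,\lambda_+)$. Set $m_k=\langle r,C^kM^{-k-3}r\rangle$. Since $C$ and $M$ commute, differentiation gives
$$D'(\lambda)=c(s(\lambda)),\qquad D''(\lambda)=-m_0,\qquad \frac{dm_k}{d\lambda}=-(k+3)\,m_{k+1}.\tag{3.1}$$

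### 3.1 Computing the derivatives

There are two cases. In finite dimensions, the analysis of $c(s(\lambda))$ used here is standard [8], [10].

**Case I. $I$ is a point, or $r=0$ (degenerate case)**

If $I$ is a point, then $V$ is affine. If $r=0$, then $D$ has constant slope $\tau$. The maximum in (2.1) is then attained at $\lambda_-$ for $t>\tau$, and at $\lambda_+$ for $t_0<t<\tau$.

When $\lambda_+=+\infty$, the second range must be empty, and $V$ is affine. When $\lambda_+<+\infty$, we have $t_0=-\infty$, and $V$ consists of two affine pieces with a corner at $\tau$. For instance, $q=s^2$ and $c=1-s^2$ give $V(t)=\max\{1-t,0\}$.

**Case II. $\lambda_-<\lambda_+$ and $r\ne0$ (regular case)**

Here
$$m_0\ge\|r\|^2/\|M\|^3>0 .\tag{3.2}$$
So $D'$ is a decreasing analytic bijection from $(\lambda_-,\lambda_+)$ onto an interval $(a,b)$, and its inverse $\lambda(t)$ is analytic. By (3.1), $t_0\le a<b\le+\infty$.

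For $a<t<b$, the maximum in (2.1) is attained at $\lambda(t)$. For $t\ge b$, the concave function being maximized decreases strictly, so the maximizer is $\lambda_-$. For $t_0<t\le a$ it increases strictly, so the maximizer is $\lambda_+$, which must be finite. In particular,
$$\lambda_+=+\infty\quad\Longrightarrow\quad t_0=a .\tag{3.3}$$

The maximizer depends continuously on $t$. By Theorem 2.2, $V$ is continuously differentiable and $-V'$ is the maximizer. On $(a,b)$ we have $d\lambda/dt=-1/m_0$. Together with $v''=V'+2tV''$ at $t=\Delta^2/2$, this gives Table 1.

| Range | $V'$ | $V''$ | $V'''$ | $v''$ (for $t>0$) |
|---|---|---|---|---|
| $t_0<t<a$ | $-\lambda_+$ | $0$ | $0$ | $-\lambda_+$ |
| $a<t<b$ | $-\lambda(t)$ | $1/m_0$ | $-3m_1/m_0^3$ | $-\lambda(t)+2t/m_0$ |
| $t>b$ | $-\lambda_-$ | $0$ | $0$ | $-\lambda_-$ |

Table 1: Derivatives of the marginal function in the regular case.

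By (3.2), $V''$ is locally bounded. We call $a$ and $b$ *thresholds* when they lie in $(t_0,+\infty)$. By (2.2) and (3.3), $a$ is not a threshold if $c$ is bounded below. We have proved the following theorem.

**Theorem 3.1** *In the degenerate case, $V$ is affine or is the maximum of two affine functions.*

*In the regular case, $V$ and $v$ have locally Lipschitz first derivatives. They are analytic except at the points corresponding to thresholds. There are at most two thresholds, and at most one if $c$ is bounded below.*

### 3.2 The second derivative at the thresholds

The function $m_0$ is convex in $\lambda$, because its second derivative is $12m_2\ge0$. By (3.2), it has a limit in $(0,+\infty]$ at each finite endpoint of $I$. At a threshold, one of the one-sided second derivatives of $V$ is $0$. The other is the corresponding limit of $1/m_0$.

Suppose that $X$ has finite dimension. Let $\gamma_i$ be the eigenvalues of $C$, and let $r_i$ be the coordinates of $r$ in an orthonormal eigenbasis. Then
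$$m_0=\sum_i \frac{r_i^2}{(1+\xi\gamma_i)^3}.$$
If $b$ is a threshold, then $m_0=-D''$ is integrable near $\lambda_-$, so no term has a pole there. The same holds at $\lambda_+$ if $a$ is a threshold. Thus $m_0$ stays bounded, and
$$r\perp\ker M(\lambda_-)\ \text{ if $b$ is a threshold},\qquad r\perp\ker M(\lambda_+)\ \text{ if $a$ is a threshold}.\tag{3.4}$$

**Theorem 3.2** *In the regular case, $V$ is twice differentiable at a threshold if and only if $m_0\to+\infty$ at the corresponding endpoint of $I$. This never happens in finite dimensions.*

It does happen in infinite dimensions. On $L^2(0,1)$, take $c=\frac12\int s(y)^2\,dy$ and $q=\int y\,(s(y)+\frac12s(y)^2)\,dy$. Then $\lambda_-=0$, $b=\frac12$, and $m_0=\int y^2(y+\lambda)^{-3}dy\to+\infty$ as $\lambda\to0^+$.

## 4 Curvature of the marginal function

In the degenerate case, $v$ is concave on each side of its possible corner. For the rest of this section the problem is regular.

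### 4.1 The shape of the marginal function

On $(a,b)$, put $\rho=(V'')^{-2/3}=m_0^{2/3}$. From (3.1) and $d\lambda/dt=-1/m_0$ we obtain
$$\rho'(t)=\frac{2m_1}{m_0^{4/3}},\qquad \rho''(t)=\frac{8\,(m_0m_2-m_1^2)}{m_0^{10/3}}\ \ge\ 0 .\tag{4.1}$$
The inequality is Cauchy–Schwarz for the vectors $M^{-3/2}r$ and $CM^{-5/2}r$. In terms of $-D$, it is the differential condition for matrix convexity of order two [5].

It costs nothing to treat the functions $v_p(\Delta)=V(\Delta^p/p)$, $1\le p\le2$, together. Note that $v_2=v$, and that $v_1$ is $V$ restricted to positive levels. Away from the thresholds,
$$v_p''(\Delta)=\Delta^{p-2}\,G_p(\Delta^p/p),\qquad G_p(t)=(p-1)V'(t)+p\,t\,V''(t).$$
For $t>0$ in $(a,b)$, substituting $V''=\rho^{-3/2}$ gives
$$G_p'(t)=-\frac{3p}{2}\,\rho^{-5/2}\,t^{\theta+1}\left(\frac{\rho}{t^\theta}\right)',\qquad \theta=\frac{4p-2}{3p}\in\left[\tfrac23,1\right].\tag{4.2}$$

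Since $\rho$ is convex and $t^\theta$ is concave, the sets $\{t:\rho(t)\le\beta t^\theta\}$ are intervals for all $\beta\geq 0$. So $\rho/t^\theta$ is first nonincreasing and then nondecreasing. By (4.2), $G_p$ is *unimodal* on the positive part of $(a,b)$: it is first nondecreasing and then nonincreasing, where either phase may be absent.

On that set, $G_p=-(p-1)\lambda(t)+pt/m_0$. To the left of $a$, the function $G_p$ is the constant $-(p-1)\lambda_+$, which does not exceed any of these values. To the right of $b$ it is the constant $-(p-1)\lambda_-$, which does not exceed their limit at $b$. Hence $G_p$ is unimodal on its whole domain in $t>0$.

It follows that the signs of $v_p''$ occur in the order $-,+,-$. As $v_p'$ is locally Lipschitz, $v_p$ is concave, then convex, then concave.

For $p=2$ we can tell which pieces occur. The function $v''=G_2$ is eventually monotone, so it has a limit at infinity. That limit is also the limit of $v'(\Delta)/\Delta=V'(\Delta^2/2)$, namely $-\lambda_-$.

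Suppose that $t_0\ge0$, so that $a=t_0$. The gradient of $c$ at $s(\lambda)$ is $M^{-1}r$. Therefore, with $t=c(s(\lambda))$,
$$0\le c\big(s(\lambda)+\sigma M^{-2}r\big)=t+\sigma m_0+\tfrac12\sigma^2m_1\qquad\text{for all real }\sigma .$$
This forces $m_0^2\le2tm_1$. By Table 1, $G_2'=3(m_0^2-2tm_1)/m_0^3\le0$ on $(a,b)$. Any jump at $b$ is downward, so $v''$ is nonincreasing.

Suppose instead that $t_0<0$. Then $V''$ is bounded near $t=0$, and so $v''(0^+)=V'(0)$. By Table 1, this number equals $-\lambda_-$ if $b\le0$, and is smaller if $b>0$.

These facts together give the first main result.

**Theorem 4.1** *In the regular case, $(V'')^{-2/3}$ is convex on $(a,b)$. The function $v''$ is unimodal and tends to $-\lambda_-$ at infinity. Exactly one of the following situations occurs.*

1. *$t_0\ge0$. Then $v''$ is nonincreasing. If $\lambda_-=0$, then $v$ is convex. If $\lambda_->0$, then $v$ is concave, or convex and then concave.*
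2. *$t_0<0$ and $b\le0$. Then $v''\equiv-\lambda_-$.*
3. *$t_0<0<b$. Then $v''(0^+)=V'(0)<-\lambda_-$. If $\sup v''\le0$, then $v$ is concave. Otherwise $v$ is concave and then convex when $\lambda_-=0$, and is concave, convex, and again concave when $\lambda_->0$.*

*Moreover, for every $p\in[1,2]$, the function $v_p$ is concave, then convex, then concave, with some pieces possibly absent.*

The first situation contains the shape theorem of [2]. For an example of the third, take
$$q(s)=-4s_1+\tfrac12(s_1^2-s_2^2+3s_3^2),\qquad c(s)=\tfrac12(s_1^2+s_2^2-s_3^2).$$
Then $I=[1,3]$ and $D(\lambda)=-8/(1+\lambda)$, so
$$v(\Delta)=\begin{cases}-2-\frac32\Delta^2, & 0<\Delta\le1,\\[2pt] -4\Delta+\frac12\Delta^2, & 1\le\Delta\le2,\\[2pt] -4-\frac12\Delta^2, & \Delta\ge2 .\end{cases}$$
This function has two thresholds and two inflection points.

### 4.2 Higher derivatives and higher powers

Theorem 4.1 bounds the number of sign changes of $v''$ and $v'''$, and that of $v_p''$ for $p\le 2$, independently of the dimension. We now show that neither the order nor the exponent can be raised.

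Consider the classical problem with $g_i=\varepsilon^i$ and $H=\mathrm{diag}(\varepsilon^{2i})$, $i=1,\dots,n$. Its marginal function is analytic on $(0,\|H^{-1}g\|)$, which contains $(0,\varepsilon^{-n})$. With $u_i=\varepsilon^is_i$, for $1\le j\le n$ and $y>0$,
$$v(\varepsilon^{-j}y)=\min\Big\{\sum_i\big(u_i+\tfrac12u_i^2\big):\ \sum_i\varepsilon^{2(j-i)}u_i^2\le y^2\Big\}.$$
We claim that
$$\lim_{\varepsilon\to0^+}v(\varepsilon^{-j}y)=-\tfrac j2+w(y),\qquad w(y)=\tfrac12\max\{1-y,0\}^2 .\tag{4.3}$$
Indeed, each term with $i<j$ is at least $-\frac12$. The $j$th term is at least $w(y)-\frac12$, and each later term is at least $-\varepsilon y$. These bounds are attained in the limit by taking $u_i=-1$ for $i<j$, $u_i=0$ for $i>j$, and the best feasible $u_j$.

The fourth divided difference of $w$ is positive at the nodes $\frac12,1,\frac54,\frac32,2$, because $w$ vanishes at all but the first. It is negative at $\frac12,\frac23,\frac34,1,2$, because $w-\frac12(1-y)^2$ vanishes at all but the last, where it is negative.

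For small $\varepsilon$, apply (4.3) and the mean value theorem for divided differences. We find that $v^{(4)}$ takes both signs in each of the disjoint intervals $[\frac12\varepsilon^{-j},2\varepsilon^{-j}]$, $1\le j\le n-1$. Each further differentiation loses at most one sign change.

Now let $p>2$, and define $\sigma_j$ by $\sqrt{2/p}\,\sigma_j^{p/2}=\varepsilon^{-j}$. By (4.3), $v_p(\sigma_jz)\to-\frac j2+w(z^{p/2})$. For $0<z<1$, the second derivative of this limit is
$$-\tfrac p2\big(\tfrac p2-1\big)z^{p/2-2}+\tfrac12p(p-1)z^{p-2},$$
which is negative near $0$ and positive near $1$. Second divided differences at fixed nodes then show that $v_p''$ is first negative and later positive at each scale $\sigma_j$. The $n$ scales separate as $\varepsilon\to0^+$.

**Theorem 4.2** *Let $k\ge4$ and $n\ge k$. There is a classical problem in $\mathbb R^n$, with $H$ positive definite, for which $v^{(k)}$ changes sign at least $n-k+3$ times.*

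*For every $p>2$ and $n\geq1$, there is such a problem for which $v_p''$ changes sign at least $2n-1$ times.*

## 5 Characterization of all marginal functions

The conditions found so far are necessary. We now give conditions that are also sufficient.

### 5.1 The strictly convex part

By an *arc* we mean a differentiable function $W$ on an open interval $J$ whose derivative is negative and strictly increasing. Such a derivative is continuous. For $x\in J$, put $\lambda_x=-W'(x)$ and $D_x=W(x)+\lambda_xx$. The tangent at $x$ is the line $Y+\lambda_xT=D_x$ in the $(T,Y)$-plane. For $x\neq y$, the tangents at $x$ and $y$ meet at
$$T(x,y)=\frac{D_x-D_y}{\lambda_x-\lambda_y},\qquad Y(x,y)=\frac{\lambda_xD_y-\lambda_yD_x}{\lambda_x-\lambda_y}.\tag{5.1}$$
Set $T(x,x)=x$ and $Y(x,x)=W(x)$. The height of this meeting point above the tangent at $z$ is
$$K_z(x,y)=Y(x,y)+\lambda_zT(x,y)-D_z .\tag{5.2}$$
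We call $K_z$ positive semi-definite if all finite matrices $[K_z(x_i,x_j)]$ are so. Its rank is the supremum of their ranks.

*Necessity.* Suppose that $W$ is the restriction of a marginal function $V$. The problem is then regular, $J\subset(a,b)$, and $D_x=D(\lambda_x)$. Use the normal form, and write $s_x=s(\lambda_x)$.

The polar form of a quadratic function $f$ is
$$f[s,s']=2f\big(\tfrac{s+s'}2\big)-\tfrac12\big(f(s)+f(s')\big).$$
It is affine in each argument and linear in $f$, and $f[s,s]=f(s)$. Since $s_z$ minimizes $q+\lambda_zc$,
$$q[s_x,s_y]+\lambda_z\,c[s_x,s_y]-D_z=\tfrac12\big\langle s_x-s_z,\ M(\lambda_z)(s_y-s_z)\big\rangle .\tag{5.3}$$
The right side vanishes for $z=x$ and for $z=y$. So the point $(c[s_x,s_y],q[s_x,s_y])$ lies on both tangents, and
$$c[s_x,s_y]=T(x,y),\qquad q[s_x,s_y]=Y(x,y).\tag{5.4}$$
For $x=y$, these identities follow from (3.1). Thus $K_z(x,y)$ equals the right side of (5.3). It is a Gram kernel, so it is positive semi-definite and has rank at most $\dim X$.

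*Sufficiency.* Suppose that every $K_z$ is positive semi-definite. Let $\mathcal A$ be the affine space of finitely supported families $\alpha=(\alpha_x)_{x\in J}$ with $\sum\alpha_x=1$. Let $e_z\in\mathcal A$ be the family supported at $z$. A choice of origin makes $\mathcal A$ a vector space. Define
$$c(\alpha)=\sum_{x,y}\alpha_x\alpha_yT(x,y),\qquad q(\alpha)=\sum_{x,y}\alpha_x\alpha_yY(x,y).$$
Then $c(e_z)=z$ and $q(e_z)=W(z)$. In particular, $J\subset(t_0,+\infty)$. Moreover,
$$q(\alpha)+\lambda_zc(\alpha)-D_z=\sum_{x,y}\alpha_x\alpha_yK_z(x,y)\ \ge0 .\tag{5.5}$$
If $c(\alpha)\le z$, this gives $q(\alpha)\ge D_z-\lambda_zz=W(z)$, with equality at $e_z$. Hence $V=W$ on $J$.

The numbers $\lambda_x$ fill an open subinterval of $I$, so Proposition 3.1 applies with $\lambda_0=\lambda_z$. Since $K_z(z,\cdot)=0$, the Hessian form of (5.5) on $\mathcal A$ has the same rank as $K_z$. If that rank is finite, we obtain a problem with exactly that many variables. Comparing this with the rank bound in the necessity part proves the second main result.

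**Theorem 5.1** *An arc $W$ on $J$ is the restriction of a marginal function (1.2) if and only if $K_z$ is positive semi-definite for every $z\in J$.*

*In that case, the rank $\nu\le+\infty$ of $K_z$ does not depend on $z$. It is the least number of variables of a problem with $V=W$ on $J$.*

### 5.2 The affine parts and the number of variables

Let $F$ be a function on $(t_*,+\infty)$, where $-\infty\le t_*<+\infty$. Consider the following conditions on $F$ and an interval $(a,b)\subset(t_*,+\infty)$.

- (A) On $(a,b)$, $F$ is an arc whose kernels $K_z$ are positive semi-definite.
- (B) $F$ is continuously differentiable, and is affine on $(t_*,a)$ and on $(b,+\infty)$. Either interval may be empty.
- (C) If $F'(a^+)=-\infty$, then $t_*=a$. Otherwise $t_*=-\infty$.

Let $\nu$ be the rank of the kernels. Let $e\in\{0,1,2\}$ count the nonempty intervals in (B) on which $F$ is not constant.

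The marginal function of a regular problem satisfies (A)–(C) with $t_*=t_0$. This follows from Theorem 5.1, Table 1, (2.2), and (3.3).

Conversely, assume (A)–(C), and put $\ell_-=-F'(b^-)$ and $\ell_+=-F'(a^+)$. Start from a problem in $\nu$ variables with $V=F$ on $(a,b)$. Its interval $I$ contains $(\ell_-,\ell_+)$. Modify the problem as follows.

- If $b<+\infty$ and $\ell_->0$, introduce a variable $\sigma$. Add $\frac12\sigma^2$ to $c$ and $-\frac12\ell_-\sigma^2$ to $q$.
- If $a>-\infty$ and $\ell_+<+\infty$, introduce a variable $\eta$. Add $-\frac12\eta^2$ to $c$ and $\frac12\ell_+\eta^2$ to $q$.

These steps add $e$ variables. They restrict $I$ to $\lambda\ge\ell_-$ and to $\lambda\le\ell_+$, respectively, and leave $D$ unchanged on what remains. So $V=F$ still holds on $(a,b)$.

If $b<+\infty$, we now have $\lambda_-=\ell_-$; this is automatic when $\ell_-=0$. The nondecreasing function $V'$ then reaches its largest possible value at $b$, so $V=F$ beyond $b$. At the left end there are three possibilities.

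- If $a=-\infty$, there is nothing to check.
- If $a>-\infty$ and $\ell_+<+\infty$, then $\lambda_+=\ell_+$ and $t_0=-\infty$. The same argument gives $V=F$ to the left of $a$.
- If $\ell_+=+\infty$, then $\lambda_+=+\infty$, and (3.3) gives $t_0=a$.

Thus $t_0=t_*$ and $V=F$.

No smaller number of variables suffices. Take a finite-dimensional problem with $V=F$, in normal form. Each interval counted by $e$ corresponds to a positive finite endpoint of $I$. At such an endpoint $M$ is singular, since otherwise $I$ would extend further. Its kernel is an eigenspace of $C$, and different endpoints give different eigenvalues.

By (3.4), $r$ is orthogonal to these $e$ eigenspaces, and hence so is every $s(\lambda)=-\xi M^{-1}r$. Formula (5.3) then gives $\nu\le\dim X-e$.

**Theorem 5.2** *A function $F$ on $(t_*,+\infty)$ is the marginal function $V$ of a regular problem with $t_0=t_*$ if and only if (A)–(C) hold for some interval $(a,b)$. The least number of variables of such a problem is $\nu+e$.*

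The degenerate marginal functions are easily listed. They are the nonincreasing affine functions on any $(t_*,+\infty)$, and the maxima of two such functions on $\mathbb R$. The former arise from $q=\beta-\lambda c$ with any $c$ such that $\inf c=t_*$. The latter arise from $c=\tau+\frac12(\sigma^2-\eta^2)$ and $q=\beta-\frac12\lambda_-\sigma^2+\frac12\lambda_+\eta^2$.

We finally return to the classical problem. It has $t_0=0$ and $v(0^+)=0$, and it is degenerate only if $v(\Delta)=-\frac12\lambda\Delta^2$ for some $\lambda\geq0$.

Conversely, take a finite-dimensional problem with $t_0=0$ and $v(0^+)=0$. In suitable affine coordinates $(s',s'')$ we have $c=\frac12\|s'\|^2$. Since $I\ne\emptyset$, the infimum of $q$ over $s''$ is finite. It is a quadratic function of $s'$, and its value at the origin is $v(0^+)=0$. This is a classical problem. Its dimension can be increased, without changing $v$, by adding variables that do not appear in $q$. We obtain the converse to the theorem of [2].

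**Corollary 5.1** *A function $v$ on $(0,+\infty)$ is the marginal function of a classical problem in $\mathbb R^n$ if and only if one of the following holds.*

1. *$v(\Delta)=-\frac12\lambda\Delta^2$ for some $\lambda\ge0$.*
2. *$v(0^+)=0$, and $F(t)=v(\sqrt{2t})$ satisfies (A)–(C) with $t_*=0$ and $\nu+e\le n$.*

## 6 An application to discriminant analysis

In [2, Section 5], two Gaussian populations have distinct means $\mu_1,\mu_2$ and positive definite covariances $\Sigma_1,\Sigma_2$. Their separation is the root of $V(t)=t$, where
$$q(s)=(s-\mu_1)^\top\Sigma_1^{-1}(s-\mu_1),\qquad c(s)=(s-\mu_2)^\top\Sigma_2^{-1}(s-\mu_2).$$
This problem is regular, with $(a,b)=(0,c(\mu_1))$.

Suppose that an iteration has solved (1.1) at $N\geq2$ distinct levels in this interval, and has kept only the levels, values, and multipliers. Formula (5.1) turns these numbers into $N\times N$ matrices $T$ and $Y$. By (5.4),
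$$V_N(t)=\inf\Big\{\alpha^\top Y\alpha:\ \alpha^\top T\alpha\le t,\ \sum_i\alpha_i=1\Big\}$$
is the marginal function of the problem restricted to the affine hull of the $N$ solutions. Therefore $V\le V_N$, and every $t$ with $V_N(t)\le t$ is an upper bound for the separation.

The restricted problem has the same values and multipliers at the $N$ levels. So, within the class (1.1), these numbers imply no smaller upper bound on $V$.

## 7 Final remarks

Although single derivatives of high order have no fixed sign pattern, combinations of them do. The matrices $[m_{i+j}]_{i,j=0}^k$ are Gram matrices. By (3.1), their determinants give a differential inequality for $V$ of each order $2k+2$. The case $k=0$ is convexity, and the case $k=1$ is (4.1).

Theorems 3.1 and 4.1 do not extend to two constraints, even for concentric ellipsoids. Consider
$$\begin{array}{ll}\text{minimize} & -\sum_{i=1}^n s_i^2/(2i)\\[2pt] \text{subject to} & \frac12\|s\|^2\le t,\qquad \sum_{i=1}^n s_i^2/(2i^2)\le1 .\end{array}$$
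In the variables $s_i^2/(2i^2)$ this is a linear program. Its value is the piecewise linear interpolant of $-\sqrt t$ at $t=0,1,4,\dots,n^2$, continued by a constant. As a function of the radius, it has $n$ convex corners separated by strictly concave arcs.
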